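\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{How Many Candidates Does a Two-Party Election Game Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the two-party election game of Lin, Lu and Chen, each party nominates a candidate and
receives the expected utility of its supporters. For egoistic games, they proved that a pure
Nash equilibrium exists in the softmax model at one particular temperature, and they gave a
$2\times 2$ Bradley-Terry game without one. We determine how much randomization is needed once
pure equilibria are lost. All our results concern egoistic games with nonnegative utilities.

For every $n\geq 2$ we construct a Bradley-Terry game with $n$ candidates per party whose only
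correlated equilibrium is the uniform distribution on all $n^2$ pairs of candidates. In the worst
case, $\Theta(\log(1/\epsilon))$ candidates per party are necessary and sufficient for an
$\epsilon$-Nash or an $\epsilon$-correlated equilibrium. The same holds in the softmax model
exactly when the inverse temperature exceeds $1.2784\ldots$ times its original value.
We also show that the worst price of anarchy in the Bradley-Terry model is exactly the golden
ratio, for pure, mixed and correlated equilibria alike. This confirms the conjecture that it is
strictly below~2.
\end{abstract}

\keywords{Two-party election game; correlated equilibrium; support size; price of anarchy}

\section{Introduction}
\label{sec:intro}

A party choosing its nominee weighs what a candidate would do for its own supporters against
that candidate's chance of winning. Lin, Lu and Chen~\cite{LLC} captured this trade-off in the
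\emph{two-party election game}. A candidate is described by two numbers, the utilities that he or
she brings to the two camps, and the chance of winning increases with their sum. The game is
\emph{egoistic} if each camp prefers all of its own candidates to all of the opposing ones.
They proved that egoistic games have pure Nash equilibria in the linear link model and in the
softmax model at a prescribed temperature. For the Bradley-Terry model they found an egoistic
game, with two candidates per party, that has none.

That example leaves room for a theorem almost as good as pure existence. A party's
undominated candidates lie on a single trade-off curve, running from the most partisan to the most
electable. One might therefore expect a coin toss between two of them, or at least a lottery
over a short list, to restore stability. A mediator who correlates the two nominations might
shorten the list further.

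In this paper we show that no such theorem holds. The parties can be forced to randomize over
arbitrarily many candidates, with or without a mediator, and we find the exact order of growth for
approximate equilibria. It then becomes important to bound the inefficiency of randomized
equilibria, which the results of~\cite{LLC} do not cover. We do this tightly for the Bradley-Terry
model.

\subsection{Our Results}

We consider egoistic games with nonnegative utilities under \emph{ratio rules}. Under such a rule,
a nominee of social utility $u$ wins with probability proportional to $\omega(u)$, where $\omega$ has a
continuous positive derivative and $\omega(u)/\omega(u/2)$ is bounded. The rule has a
\emph{reversal} if improving the weaker nominee can lower the expected social welfare. The
Bradley-Terry model has a reversal. The softmax model has one exactly when its inverse temperature
$\beta$ exceeds $\beta^*=1.2784\ldots$, in units where the model of~\cite{LLC} has $\beta=1$.

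\begin{itemize}
\item \emph{Lower bound} (Theorem~\ref{thm:lower}). For every ratio rule with a reversal and every
$n\geq 2$, there is an $n\times n$ game whose only correlated equilibrium is uniform on all $n^2$
states. Every $\epsilon$-correlated equilibrium with $\epsilon<C^{-n}$ also uses all $n^2$ states,
where $C$ depends only on the rule. This is our main result.
\item \emph{Tightness} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). Under every ratio rule,
some $\epsilon$-Nash equilibrium uses $O(\log(1/\epsilon))$ candidates per party, however large the
parties are. So with a reversal, the worst case is $\Theta(\log(1/\epsilon))$ candidates per party
and $\Theta(\log^2(1/\epsilon))$ states. The reversal hypothesis cannot be dropped, since without it
a pure equilibrium exists.
\item \emph{Price of anarchy} (Theorem~\ref{thm:poa}). In the Bradley-Terry model, the worst price of
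anarchy is $\varphi=(1+\sqrt5)/2$ for pure, mixed and correlated equilibria. For pure equilibria,
Lin et al.~\cite{LLC} prove an upper bound of~2, state a lower bound of $3/2$, and conjecture that
the true value is strictly below~2.
\end{itemize}

The lower bound rests on an identity (Lemma~\ref{lem:identity}). In our games, a positive
combination of the two parties' gains from deviating vanishes in every state. At an equilibrium no
gain is positive, so all of them must be zero. The resulting equations reduce to a linear system
with a Cauchy matrix, whose inverse we can bound.

\subsection{Related work}
\label{subsec:related}

\paragraph{On election games.}
The closest work is~\cite{LLC}, from which we take the model and the use of egoism to discard
dominated candidates. Lin, Lu, Chen and Hung~\cite{LLCH23} extended the game to more parties. They
showed that pure equilibria can fail to exist with three parties, and that deciding existence is
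NP-complete in a succinct representation. They also bounded the pure price of anarchy of egoistic
games by the number of parties, for all cross-monotone and order-preserving rules. For the two-party
Bradley-Terry model this bound is again~2. The same authors~\cite{LLCH25} proved that pure equilibria
exist in a variant with continuous policies and a linear link. These papers focus on pure equilibria,
and we know of no earlier lower bound on supports in two-party election games beyond the
$2\times2$ examples.

\paragraph{On supports of equilibria.}
Every $n\times n$ game has an $\epsilon$-Nash equilibrium with supports of size
$O(\log n/\epsilon^2)$~\cite{Alt94,LMM03}. Babichenko, Barman and Peretz~\cite{BBP13} studied the
corresponding question for correlated equilibria and gave a game whose unique correlated equilibrium
uses all states. Soleymani et al.~\cite{SJFR26} recently showed that $\Theta(\log^2 n/\epsilon^4)$ states
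is the worst case for approximate correlated equilibria of general bimatrix games. Those lower bounds
may choose the payoff matrices freely, whereas an $n\times n$ election game under a fixed rule has
only $4n$ parameters. Our upper bound applies the Carath\'eodory argument of Lipton, Markakis and
Mehta~\cite{LMM03} to a low-rank approximation of the game; see~\cite{ALSV13} for the use of approximate
rank in games. Large supports also occur in Tullock contests with a continuum of costly efforts and a
large exponent~\cite{Ewe15}, where the payoffs and the argument are different.

\paragraph{On unique correlated equilibria.}
Weighted sums of incentive constraints are the dual vectors of Hart and Schmeidler~\cite{HS89} and
Myerson~\cite{Mye97}. Viossat~\cite{Vio03} studied games in which these constraints are forced to be
tight, as a generalization of zero-sum games. We use this method. The new ingredient is an explicit
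positive dual vector for a family of election games.

\section{Preliminaries}
\label{sec:prelim}

Party $A$ has candidates $A_1,\ldots,A_m$ and party $B$ has candidates $B_1,\ldots,B_n$. Let $u_A(\cdot)$
and $u_B(\cdot)$ be the utilities that a candidate brings to the supporters of $A$ and of $B$. We abbreviate
\[
x_i=u_A(A_i),\quad y_i=u_B(A_i),\quad z_j=u_A(B_j),\quad w_j=u_B(B_j).
\]
The \emph{social utilities} are $s_i=x_i+y_i$ and $t_j=z_j+w_j$, and $U$ denotes the largest of them.
Throughout the paper, all utilities are nonnegative, $U\leq b$ for a fixed bound $b$, and the game is
\emph{egoistic}:
\[
x_i>z_j\quad\mbox{and}\quad w_j>y_i\qquad\mbox{for all } i\in[m],\ j\in[n].
\]
In particular $s_i,t_j>0$. We assume no ordering of the candidates, so the roles of $A$ and $B$ are symmetric.

\begin{definition}
A \emph{ratio rule} is a continuously differentiable function $\omega:(0,b]\to(0,\infty)$ with $\omega'>0$,
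such that $\omega(u)\leq D\,\omega(u/2)$ for some constant $D$ and all $u\in(0,b]$. The \emph{strengths} of
$A_i$ and $B_j$ are $\sigma_i=\omega(s_i)$ and $\tau_j=\omega(t_j)$. With $c_{i,j}=1/(\sigma_i+\tau_j)$,
candidate $A_i$ beats $B_j$ with probability $p_{i,j}=\sigma_ic_{i,j}$ and loses with probability
$q_{i,j}=\tau_jc_{i,j}$.
\end{definition}

The two examples of interest are the following.
\begin{itemize}
\item Bradley-Terry model: $\omega(u)=u$, with $D=2$.
\item Softmax model with inverse temperature $\beta>0$: $\omega(u)=e^{\beta u/b}$, with $D=e^{\beta/2}$.
\end{itemize}

\subsection{Payoffs and Equilibria}

In \emph{state} $(i,j)$ the nominees are $A_i$ and $B_j$, and the parties receive
\[
a_{i,j}=p_{i,j}x_i+q_{i,j}z_j,\qquad b_{i,j}=p_{i,j}y_i+q_{i,j}w_j .
\]
The \emph{social welfare} is $SU_{i,j}=a_{i,j}+b_{i,j}=W(s_i,t_j)$, where
\[
W(s,t)=\frac{s\,\omega(s)+t\,\omega(t)}{\omega(s)+\omega(t)} .
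\]
Let $\pi$ be a distribution on states. The gains from replacing $A_i$ by $A_k$, and $B_j$ by $B_l$, are
\[
\Delta_{i,k}=\sum_j\pi_{i,j}(a_{k,j}-a_{i,j}),\qquad \Delta'_{j,l}=\sum_i\pi_{i,j}(b_{i,l}-b_{i,j}).
\]

\begin{definition}
The distribution $\pi$ is an \emph{$\epsilon$-correlated equilibrium} ($\epsilon$-CE) if
\[
\sum_i\max_k\Delta_{i,k}\leq\epsilon U\quad\mbox{and}\quad\sum_j\max_l\Delta'_{j,l}\leq\epsilon U.
\]
It is an \emph{$\epsilon$-Nash equilibrium} if it is also a product distribution. It \emph{uses} the
states and candidates to which it gives positive probability.
\end{definition}

For $\epsilon=0$ these are correlated equilibria (CE) and mixed Nash equilibria. A CE that uses one state is a
pure Nash equilibrium (PNE). The \emph{price of anarchy} (PoA) for a class of equilibria is the largest value of
$\max_{i,j}SU_{i,j}/\E_\pi[SU]$ over the equilibria $\pi$ in that class.

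For $\sigma_i\neq\sigma_k$ and $\tau_j\neq\tau_l$, define the slopes
\[
F_{i,k}=\frac{\sigma_kx_k-\sigma_ix_i}{\sigma_k-\sigma_i},\quad
G_{i,k}=\frac{\sigma_ky_k-\sigma_iy_i}{\sigma_k-\sigma_i},\quad
H_{j,l}=\frac{\tau_lz_l-\tau_jz_j}{\tau_l-\tau_j},\quad
K_{j,l}=\frac{\tau_lw_l-\tau_jw_j}{\tau_l-\tau_j}.
\]
Each is symmetric in its two indices. We have
$(\sigma_k+\tau_j)a_{k,j}-(\sigma_i+\tau_j)a_{i,j}=(\sigma_k-\sigma_i)F_{i,k}$, and similarly for $B$. Hence
\begin{equation}\label{eq:diff}
a_{k,j}-a_{i,j}=c_{k,j}(\sigma_k-\sigma_i)(F_{i,k}-a_{i,j}),\qquad
b_{i,l}-b_{i,j}=c_{i,l}(\tau_l-\tau_j)(K_{j,l}-b_{i,j}).
\end{equation}

The next lemma is a form of the dominance argument in~\cite{LLC}.

\begin{lemma}\label{lem:dom}
Let $A_k$ have the largest social utility in party $A$. If $x_i<x_k$, then $a_{i,j}<a_{k,j}$ for all $j$,
and so no CE uses $A_i$. The same holds for party $B$.
\end{lemma}
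\begin{proof}
Since $0<p_{i,j}\leq p_{k,j}$ and $x_i>z_j$, we have
$a_{i,j}-z_j=p_{i,j}(x_i-z_j)<p_{k,j}(x_k-z_j)=a_{k,j}-z_j$.\qed
\end{proof}

\subsection{Rules with a Reversal}

Let $\theta(u)=u+\omega(u)/\omega'(u)$. Differentiation gives
\[
\frac{\partial W}{\partial t}(s,t)=\frac{\omega'(t)}{\omega(s)+\omega(t)}\,\bigl(\theta(t)-W(s,t)\bigr).
\]

\begin{definition}
A ratio rule has a \emph{reversal} if $W(s,t)>\theta(t)$ for some $s,t\in(0,b]$.
\end{definition}

Since $W$ is symmetric, a rule has no reversal exactly when $W$ is nondecreasing in both arguments.

\begin{lemma}\label{lem:examples}
The Bradley-Terry model has a reversal. The softmax model has one if and only if $\beta>\beta^*$, where
$\beta^*=1.2784\ldots$ is the root of $\beta=1+e^{-\beta}$.
\end{lemma}
\begin{proof}
In the Bradley-Terry model $\theta(t)=2t$, and $(s^2+t^2)/(s+t)>2t$ whenever $s>(1+\sqrt2)t$.
In the softmax model $\theta(t)=t+b/\beta$. Put $d=\beta(s-t)/b$, which ranges over $(-\beta,\beta)$. Then
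$W(s,t)-t=(s-t)/(1+e^{-d})$. So $W(s,t)>\theta(t)$ is equivalent to $d>1+e^{-d}$, that is, to $d>\beta^*$.\qed
\end{proof}

\section{Equilibrium Analysis}
\label{sec:eq}

We first construct games in which uniform play is an equilibrium. We then show that every approximate
equilibrium of these games is close to uniform. Finally, we prove the matching upper bounds.

\subsection{The Construction}

In this subsection and the next, we fix a ratio rule with a reversal. All constants depend only on the rule
(including $b$). We write $\avg_l$ for $\frac1n\sum_{l=1}^n$.

\begin{lemma}\label{lem:construct}
There is a constant $\gamma\in(0,1)$ such that, for every $n\geq2$, some egoistic game $\mathcal G_n$ with $n$
candidates per party has the following properties.
\begin{enumerate}
\item[(a)] All strengths lie in $[\gamma,1/\gamma]$. Moreover, $|\sigma_i-\sigma_k|\geq\gamma|i-k|/(n-1)$ and
$|\tau_j-\tau_l|\geq\gamma|j-l|/(n-1)$.
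\item[(b)] There are numbers $V_A,V_B$ with $\avg_l a_{i,l}=V_A$ for all $i$ and $\avg_k b_{k,j}=V_B$ for all $j$.
\item[(c)] Let $a'$ be any payoff of $A$ and $b'$ any payoff of $B$. Then $G_{i,k}-b'$ and $a'-H_{j,l}$ lie in
$[\gamma,1/\gamma]$ for all $i\neq k$ and $j\neq l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $s_1,t_1$ with $W_1:=W(s_1,t_1)>\theta(t_1)$. By continuity we may take $s_1<b$. Since $W_1$ is a
weighted average of $s_1$ and $t_1$,
\begin{equation}\label{eq:chain}
0<t_1<\theta(t_1)<W_1<s_1<\theta(s_1).
\end{equation}
For $\delta\in(0,b-s_1]$, to be chosen independently of $n$, let
\[
s_i=s_1+\delta\,\frac{i-1}{n-1},\qquad t_j=t_1+\delta\,\frac{j-1}{n-1}\qquad(i,j\in[n]).
\]
This fixes the strengths and the winning probabilities. It remains to divide each social utility between the
two camps. Put
\[
\kappa=\delta+\max\left\{s_1\Bigl(1-\frac{\omega(s_1)}{\omega(s_1+\delta)}\Bigr),\;
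t_1\Bigl(1-\frac{\omega(t_1)}{\omega(t_1+\delta)}\Bigr)\right\}.
\]
Then $\kappa\to0$ as $\delta\to0$, and we assume $\kappa<t_1/2$. For $(y,z)\in[0,\kappa]^{2n}$, define
\begin{equation}\label{eq:fixed}
x_i=\frac{s_1\sum_jp_{1,j}+\sum_j(p_{i,j}-p_{1,j})z_j}{\sum_jp_{i,j}},\qquad
w_j=\frac{t_1\sum_iq_{i,1}+\sum_i(q_{i,j}-q_{i,1})y_i}{\sum_iq_{i,j}}.
\end{equation}
We have $(\sigma_1/\sigma_i)p_{i,j}\leq p_{1,j}\leq p_{i,j}$. So $x_i$ is a convex combination of
$s_1,z_1,\ldots,z_n$ in which $s_1$ has weight at least $\sigma_1/\sigma_i$. It follows that
$s_1\sigma_1/\sigma_i\leq x_i\leq s_1$, and hence $s_i-x_i\in[0,\kappa]$. In the same way,
$t_j-w_j\in[0,\kappa]$. Thus the affine map $(y,z)\mapsto\bigl((s_i-x_i)_i,(t_j-w_j)_j\bigr)$ sends
$[0,\kappa]^{2n}$ into itself. By Brouwer's theorem it has a fixed point, which defines $\mathcal G_n$.

The game is egoistic, because $x_i,w_j\geq t_1-\kappa>\kappa$ for all $i,j$. By~\eqref{eq:fixed},
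\[
\sum_ja_{i,j}=\sum_jz_j+\sum_jp_{i,j}(x_i-z_j)=\sum_jz_j+\sum_jp_{1,j}(s_1-z_j),
\]
which does not depend on $i$. The same computation applies to $B$, so (b) holds.

For (c), let $\delta\to0$. All limits below are uniform in $n$ and in the indices. Since
$y_i,z_j\in[0,\kappa]$, every payoff of $A$ tends to $a^*=p_{1,1}s_1$ and every payoff of $B$ tends to
$b^*=q_{1,1}t_1$. Note that $a^*+b^*=W_1$. Summing the first equation of~\eqref{eq:diff} over $j$ and using (b)
gives $\sum_jc_{k,j}(F_{i,k}-a_{i,j})=0$. So $F_{i,k}$ is a weighted average of payoffs of $A$, and
$F_{i,k}\to a^*$. Likewise $K_{j,l}\to b^*$. By Cauchy's mean value theorem,
\[
F_{i,k}+G_{i,k}=\frac{s_k\omega(s_k)-s_i\omega(s_i)}{\omega(s_k)-\omega(s_i)}=\theta(u)
\quad\mbox{for some }u\in[s_1,s_1+\delta].
\]
So this sum tends to $\theta(s_1)$, and likewise $H_{j,l}+K_{j,l}\to\theta(t_1)$. Therefore
\[
G_{i,k}-b'\to\theta(s_1)-W_1,\qquad a'-H_{j,l}\to W_1-\theta(t_1).
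\]
Both limits are positive by~\eqref{eq:chain}. Fix $\delta$ so that, for all $n$, these quantities are within a
factor~2 of their limits. Then (c) holds for all sufficiently small $\gamma$. So does (a), because $\omega$ and
$\omega'$ are continuous and positive on $[t_1,b]$.\qed
\end{proof}

\subsection{Every Equilibrium Uses Every State}

We now work in $\mathcal G_n$. Set $G_{i,i}:=G_{1,2}$ and $H_{j,j}:=H_{1,2}$, so that (c) also holds for equal
indices. Define
\[
\hat a_{i,j}=a_{i,j}-V_A,\qquad \hat b_{i,j}=b_{i,j}-V_B,\qquad
\Lambda_{i,k}=G_{i,k}-V_B,\qquad \Gamma_{j,l}=V_A-H_{j,l},
\]
\[
Q_i=\avg_l c_{i,l},\qquad P_j=\avg_k c_{k,j},\qquad \bar c=\avg_kQ_k=\avg_lP_l .
\]
The matrices $\Lambda$ and $\Gamma$ are symmetric, and by (c) their entries are at least $\gamma$. By (a),
$Q_i$ and $P_j$ lie in $[\gamma/2,1/(2\gamma)]$. We define two linear operators on $n\times n$ matrices $M$:
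\[
(LM)_{i,j}=\avg_k\Lambda_{i,k}(M_{i,j}-M_{k,j}),\qquad (RM)_{i,j}=\avg_l\Gamma_{j,l}(M_{i,j}-M_{i,l}).
\]
The first multiplies $M$ by a fixed matrix on the left, and the second by a fixed matrix on the right. Hence
$LR=RL$.

\begin{lemma}\label{lem:factor}
For all $i,j$, we have $Q_i\hat a_{i,j}=(Rc)_{i,j}$ and $P_j\hat b_{i,j}=-(Lc)_{i,j}$.
\end{lemma}
\begin{proof}
Since $c_{i,l}-c_{i,j}=c_{i,j}c_{i,l}(\tau_j-\tau_l)$,
\[
c_{i,l}a_{i,j}-c_{i,j}a_{i,l}=c_{i,j}c_{i,l}(\tau_jz_j-\tau_lz_l)=-H_{j,l}(c_{i,j}-c_{i,l}).
\]
Averaging over $l$ and using (b) gives $Q_ia_{i,j}-c_{i,j}V_A=-\avg_lH_{j,l}(c_{i,j}-c_{i,l})$. Adding
$V_A(c_{i,j}-Q_i)=\avg_lV_A(c_{i,j}-c_{i,l})$ proves the first equation. Exchanging the parties in this
computation gives $P_j\hat b_{i,j}=\avg_k(V_B-G_{i,k})(c_{i,j}-c_{k,j})$, which is the second.\qed
\end{proof}

Thus both payoff matrices come from the same matrix $c$, with opposite signs. This leads to the key identity.

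\begin{lemma}\label{lem:identity}
There are weights $\alpha_{i,k},\alpha'_{j,l}\in[\gamma^2/2,\,1/(2\gamma^2)]$ such that, in every state $(i,j)$,
\[
\sum_k\alpha_{i,k}(a_{k,j}-a_{i,j})+\sum_l\alpha'_{j,l}(b_{i,l}-b_{i,j})=0 .
\]
\end{lemma}
\begin{proof}
Let
\[
\bar a_j=\frac{1}{\bar c}\avg_kQ_k\hat a_{k,j},\qquad \bar b_i=\frac{1}{\bar c}\avg_lP_l\hat b_{i,l},\qquad
\alpha_{i,k}=Q_k(\Lambda_{i,k}-\bar b_i),\qquad \alpha'_{j,l}=P_l(\Gamma_{j,l}+\bar a_j).
\]
The number $V_A+\bar a_j$ is a convex combination of payoffs of $A$, and $V_B+\bar b_i$ is one of payoffs of
$B$. By (c), both $\Lambda_{i,k}-\bar b_i$ and $\Gamma_{j,l}+\bar a_j$ lie in $[\gamma,1/\gamma]$. This gives
the stated range of the weights.

By Lemma~\ref{lem:factor},
\[
\avg_k\Lambda_{i,k}(Q_i-Q_k)=\avg_l(Lc)_{i,l}=-\bar c\,\bar b_i,\qquad
\avg_l\Gamma_{j,l}(P_j-P_l)=\avg_k(Rc)_{k,j}=\bar c\,\bar a_j .
\]
By the definitions,
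\[
\avg_kQ_k(a_{i,j}-a_{k,j})=\bar c\,(\hat a_{i,j}-\bar a_j),\qquad
\avg_lP_l(b_{i,j}-b_{i,l})=\bar c\,(\hat b_{i,j}-\bar b_i).
\]
Using Lemma~\ref{lem:factor} and then these two displays in turn, we obtain
\begin{align*}
(LRc)_{i,j}&=\avg_k\Lambda_{i,k}(Q_i\hat a_{i,j}-Q_k\hat a_{k,j})\\
&=\avg_k\Lambda_{i,k}Q_k(a_{i,j}-a_{k,j})-\bar c\,\bar b_i\hat a_{i,j}
=\avg_k\alpha_{i,k}(a_{i,j}-a_{k,j})-\bar c\,\bar a_j\bar b_i,\\
-(RLc)_{i,j}&=\avg_l\Gamma_{j,l}(P_j\hat b_{i,j}-P_l\hat b_{i,l})\\
&=\avg_l\Gamma_{j,l}P_l(b_{i,j}-b_{i,l})+\bar c\,\bar a_j\hat b_{i,j}
=\avg_l\alpha'_{j,l}(b_{i,j}-b_{i,l})+\bar c\,\bar a_j\bar b_i .
\end{align*}
Adding the two equations proves the lemma, since $LR=RL$.\qed
\end{proof}

The next lemma says that only a nearly uniform lottery makes the opponent nearly indifferent.

\begin{lemma}\label{lem:rigid}
There is a constant $C_1$ with the following property. Let $\rho\in\mathbb R^n$ have coordinate sum zero, and let
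$v\in\mathbb R$ and $\eta\geq0$. Suppose that $|\sum_ja_{k,j}\rho_j-v|\leq\eta$ for all $k$, or that
$|\sum_i\rho_ib_{i,l}-v|\leq\eta$ for all $l$. Then $\|\rho\|_\infty\leq C_1^n\eta$.
\end{lemma}
\begin{proof}
The matrix $c$ is a Cauchy matrix with distinct $\sigma_i$ and distinct $\tau_j$. It is therefore invertible, and
the classical formula for its inverse~\cite{Sch59} gives
\[
|(c^{-1})_{j,i}|=\frac{\prod_l(\sigma_i+\tau_l)\,\prod_{k\neq i}(\sigma_k+\tau_j)}
{\prod_{k\neq i}|\sigma_i-\sigma_k|\,\prod_{l\neq j}|\tau_j-\tau_l|}.
\]
By (a), the numerator is at most $(2/\gamma)^{2n-1}$. Also,
\[
\prod_{k\neq i}|\sigma_i-\sigma_k|\geq\Bigl(\frac{\gamma}{n-1}\Bigr)^{n-1}(i-1)!\,(n-i)!
\geq\Bigl(\frac{\gamma}{n-1}\Bigr)^{n-1}\frac{(n-1)!}{2^{n-1}}\geq\Bigl(\frac{\gamma}{2e}\Bigr)^{n-1},
\]
and the same bound holds for the other product in the denominator. So there is a constant $C_0$ with
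$\|c^{-1}f\|_\infty\leq C_0^n\|f\|_\infty$ for all $f\in\mathbb R^n$, and likewise for the transpose of $c$.

Assume the first hypothesis, and put $\xi_j=\avg_l\Gamma_{j,l}(\rho_j-\rho_l)$. The symmetry of $\Gamma$ gives
$\sum_j\xi_j=0$ and $\sum_j(Rc)_{k,j}\rho_j=\sum_jc_{k,j}\xi_j$. Since $\sum_j\rho_j=0$, Lemma~\ref{lem:factor} yields
\[
Q_k\Bigl(\sum_ja_{k,j}\rho_j-v\Bigr)=\sum_jc_{k,j}\Bigl(\xi_j-\frac vn\Bigr)\qquad\mbox{for all }k.
\]
Hence $|\xi_j-v/n|\leq C_0^n\eta/(2\gamma)$ for all $j$. Averaging over $j$ gives the same bound for $|v/n|$, so
$\|\xi\|_\infty\leq C_0^n\eta/\gamma$. If $\rho_j$ is the largest or the smallest coordinate of $\rho$, then all terms
of $\xi_j$ have the same sign, and so $|\xi_j|\geq\gamma\,|\avg_l(\rho_j-\rho_l)|=\gamma|\rho_j|$. Thus
$\|\rho\|_\infty\leq C_0^n\eta/\gamma^2$. Under the second hypothesis, the same argument applies with $\Lambda$,
$P_l$ and the transpose of $c$, and with $-\rho$ in the definition of $\xi$.\qed
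\end{proof}

\begin{theorem}\label{thm:lower}
For every ratio rule with a reversal there is a constant $C>1$ such that, for all $n\geq2$ and $\epsilon\geq0$,
every $\epsilon$-CE $\pi$ of the egoistic $n\times n$ game $\mathcal G_n$ satisfies
\[
|n^2\pi_{i,j}-1|\leq C^n\epsilon\qquad\mbox{for all }i,j.
\]
In particular, the uniform distribution is the only CE and the only Nash equilibrium of $\mathcal G_n$. If
$\epsilon<C^{-n}$, then every $\epsilon$-CE uses all $n^2$ states.
\end{theorem}
\begin{proof}
The uniform distribution is a Nash equilibrium by (b). Let $\pi$ be an $\epsilon$-CE. Since
$\Delta_{i,i}=\Delta'_{j,j}=0$, each of the $2n^2$ gains $\Delta_{i,k}$, $\Delta'_{j,l}$ is at most $\epsilon b$.
Multiplying the identity of Lemma~\ref{lem:identity} by $\pi_{i,j}$ and summing over the states gives
\[
\sum_{i,k}\alpha_{i,k}\Delta_{i,k}+\sum_{j,l}\alpha'_{j,l}\Delta'_{j,l}=0 .
\]
The weights are positive, and any two have ratio at most $\gamma^{-4}$. So every gain has absolute value at most
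$\eta:=2n^2\gamma^{-4}b\,\epsilon$.

Fix $i$ and let $\rho_j=\pi_{i,j}-\avg_l\pi_{i,l}$. By (b),
$\sum_ja_{k,j}\rho_j-\sum_ja_{i,j}\rho_j=\Delta_{i,k}$ for all $k$. Lemma~\ref{lem:rigid} with
$v=\sum_ja_{i,j}\rho_j$ shows that any two entries in row $i$ of $\pi$ differ by at most $2C_1^n\eta$. The gains of
$B$ give the same bound within each column. So any two entries of $\pi$ differ by at most $4C_1^n\eta$. Their
average is $1/n^2$, and hence
\[
|n^2\pi_{i,j}-1|\leq 8n^4\gamma^{-4}b\,C_1^n\epsilon\leq C^n\epsilon
\]
for a suitable constant $C$.\qed
\end{proof}

\begin{remark}
Full support does not depend on the exact equalities in (b). If each payoff of $\mathcal G_n$ is changed by less than
$C^{-n}U/2$, then every CE of the new game is an $\epsilon$-CE of $\mathcal G_n$ for some $\epsilon<C^{-n}$, and so it
uses all states.
\end{remark}

\subsection{Matching Upper Bounds}

Egoism confines the relevant candidates of one party to a bounded range of strengths. On such a range, the payoff
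matrices are exponentially close to matrices of low rank.

\begin{theorem}\label{thm:upper}
Under any ratio rule and for any $\epsilon\in(0,1)$, every egoistic game has an $\epsilon$-Nash equilibrium that uses
at most $2\lceil D\ln(4/\epsilon)\rceil+2$ candidates per party.
\end{theorem}
\begin{proof}
Let $A_k$ and $B_l$ have the largest social utilities in their parties. Delete every $A_i$ with $x_i<x_k$ and every
$B_j$ with $w_j<w_l$. By Lemma~\ref{lem:dom}, an $\epsilon$-Nash equilibrium of the remaining game is also one of the
original game. Every remaining state $(i,j)$ satisfies $x_i+w_j>x_k+y_k$ and $x_i+w_j>z_l+w_l$ by egoism, so
$s_i+t_j>U$. Hence all remaining candidates of one party, say $A$, have social utility above $U/2$. Their strengths
lie in $[\sigma^*/D,\sigma^*]$, where $\sigma^*=\omega(U)$.

Let $r=\lceil D\ln(4/\epsilon)\rceil$ and
\[
\tilde p_{i,j}=\sum_{h=0}^{r-1}\frac{\sigma_i(\sigma^*-\sigma_i)^h}{(\sigma^*+\tau_j)^{h+1}}
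=p_{i,j}\left(1-\Bigl(\frac{\sigma^*-\sigma_i}{\sigma^*+\tau_j}\Bigr)^r\right).
\]
This matrix has rank at most $r$, and $|\tilde p_{i,j}-p_{i,j}|\leq(1-1/D)^r\leq\epsilon/4$. So the matrices
\[
\tilde a_{i,j}=z_j+\tilde p_{i,j}(x_i-z_j),\qquad \tilde b_{i,j}=w_j+\tilde p_{i,j}(y_i-w_j)
\]
have rank at most $2r+1$, and they differ from the payoff matrices by at most $\epsilon U/4$ in each entry.

Let $(\mu,\nu)$ be a mixed Nash equilibrium of the remaining game. By Carath\'eodory's theorem, there is a
distribution $\nu'$ on at most $2r+2$ of the candidates used by $\nu$ with $\tilde a\nu'=\tilde a\nu$. Likewise there
is a distribution $\mu'$ on at most $2r+2$ of the candidates used by $\mu$ with
$(\mu')^{\top}\tilde b=\mu^{\top}\tilde b$. Replacing $\nu$ by $\nu'$ changes the true expected payoff of each remaining
$A_i$ by at most $\epsilon U/2$. Every candidate used by $\mu'$ is a best response to $\nu$, and is therefore within
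$\epsilon U$ of a best response to $\nu'$. The same holds for $B$, so $(\mu',\nu')$ is an $\epsilon$-Nash equilibrium.\qed
\end{proof}

We include the next proposition to show that the hypothesis of Theorem~\ref{thm:lower} is necessary. As in~\cite{LLC},
the proof comes down to excluding a cycle of deviations in a $2\times2$ subgame.

\begin{proposition}\label{prop:pure}
Under a ratio rule without a reversal, every egoistic game has a PNE.
\end{proposition}
\begin{proof}
The payoff $a_{i,j}$ is the slope of the line from $(-\tau_j,-\tau_jz_j)$ to $(\sigma_i,\sigma_ix_i)$. So $A$ always has a
best response among the vertices of the upper convex hull of the points $(\sigma_i,\sigma_ix_i)$. Keep one candidate for
each vertex, and do the same for $B$ with the points $(\tau_j,\tau_jw_j)$. It suffices to find a PNE of this subgame. Number
each party's candidates by strictly increasing strength. Then $K_{j,j+1}$ is strictly decreasing in $j$.

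By~\eqref{eq:diff}, applied in both orders, $b_{i,j+1}-b_{i,j}$ has the same sign as $K_{j,j+1}-b_{i,j}$ and as
$K_{j,j+1}-b_{i,j+1}$. So $b_{i,j+1}\leq b_{i,j}$ implies $b_{i,j+2}<b_{i,j+1}$. Hence a candidate of $B$ who is at least as
good as the adjacent ones is a best response.

Let $i(j)$ be a best response of $A$ to $j$. Take the largest $j$ such that $j=1$ or $b_{i(j),j}\geq b_{i(j),j-1}$, and
put $i=i(j)$. Suppose that $(i,j)$ is not a PNE. Then $l=j+1$ is a candidate and $b_{i,l}>b_{i,j}$. For $k=i(l)$, the
choice of $j$ gives $b_{k,l}<b_{k,j}$. Thus $i\neq k$ and
\begin{equation}\label{eq:cycle}
b_{i,l}<K_{j,l}<b_{k,l}.
\end{equation}
As $W$ is nondecreasing, $b_{k,l}<b_{k,j}$ implies $a_{k,l}>a_{k,j}$. If $i<k$, then the two best responses of $A$
and~\eqref{eq:diff} give $a_{k,l}\leq F_{i,k}\leq a_{k,j}$, a contradiction. If $i>k$, then $SU_{i,l}\geq SU_{k,l}$ and
$a_{i,l}\leq a_{k,l}$. So $b_{i,l}\geq b_{k,l}$, contradicting~\eqref{eq:cycle}.\qed
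\end{proof}

\begin{corollary}\label{cor:tight}
Fix a ratio rule. Let $N(\epsilon)$ be the least number such that every egoistic game has an $\epsilon$-CE using at most
$N(\epsilon)$ candidates per party. Let $N'(\epsilon)$ be the corresponding number of states. If the rule has a reversal,
then as $\epsilon\to0$,
\[
N(\epsilon)=\Theta(\log(1/\epsilon))\quad\mbox{and}\quad N'(\epsilon)=\Theta(\log^2(1/\epsilon)).
\]
Otherwise $N(\epsilon)=N'(\epsilon)=1$. The same statements hold for $\epsilon$-Nash equilibria.
\end{corollary}
\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:lower} with the largest $n$ such that $\epsilon<C^{-n}$. The upper bounds follow
from Theorem~\ref{thm:upper} and Proposition~\ref{prop:pure}.\qed
\end{proof}

\section{Price of Anarchy}
\label{sec:poa}

This section concerns the Bradley-Terry model, where $W(s,t)=(s^2+t^2)/(s+t)$. Scaling all utilities does not change the
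winning probabilities, so the bound $b$ plays no role. Recall that $\varphi^2=\varphi+1$.

\subsection{The Upper Bound}

We use the following facts, the last of which follows from $5(s^2+t^2)-4s(s+t)=(s-2t)^2+t^2$:
\begin{equation}\label{eq:W}
\frac{s^2}{s+t}=\frac{W(s,t)+s-t}{2},\qquad W(s,t)\geq\frac{s+t}{2},\qquad W(s,t)\geq\frac45\max\{s,t\}.
\end{equation}

\begin{lemma}\label{lem:poa}
Every CE $\pi$ of an egoistic Bradley-Terry game satisfies $\max_{i,j}SU_{i,j}\leq\varphi\,\E_\pi[SU]$.
\end{lemma}
\begin{proof}
All expectations are over $(i,j)\sim\pi$. Scale the utilities so that $\E[SU]=1$. Let $(k,l)$ be an optimal state, with
welfare $\OPT$. By symmetry, assume that $S:=s_k\geq T:=t_l$. Since $W(s,T)$ is strictly increasing for $s\geq T$, candidate
$A_k$ has the largest social utility in $A$. Write $x=x_k$ and $y=y_k$, so that $S=x+y$.

Every state used by $\pi$ has $s_i\geq x$ by Lemma~\ref{lem:dom} and $t_j>y$ by egoism. In particular, $s_i+t_j>S$. Let
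$\bar s=\E[s_i]$ and $\bar t=\E[t_j]$. By~\eqref{eq:W},
\begin{equation}\label{eq:means}
x\leq\bar s\leq\tfrac54,\qquad y\leq\bar t\leq\tfrac54,\qquad S\leq\bar s+\bar t\leq2 .
\end{equation}
Put $r=T/S$ and $h=(1+r^2)/(1+r)\leq1$, so that $\OPT=hS$. Suppose for contradiction that $\OPT>\varphi$. Then also
$S>\varphi$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $r<1/5$.}
Egoism gives $y<T$, so $x>4S/5$. By~\eqref{eq:means}, $S<25/16<\varphi$, a contradiction.

\medskip\noindent\emph{Case 2: $1/5\leq r\leq2/3$.}
Here $15(1+r^2)-13(1+r)=(5r-1)(3r-2)\leq0$. So $h\leq13/15$ and $S>15\varphi/13>1.85$. Party $A$ does not gain by always
nominating $A_k$. Party $B$ does not gain by always nominating its candidate of largest social utility $T'\geq\bar t$, who gives
$B$'s supporters more than $y$. By Jensen's inequality and~\eqref{eq:means},
\[
\E[a_{i,j}]\geq\frac{Sx}{S+\bar t}\geq\frac{S(S-y)}{2+y},\qquad
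\E[b_{i,j}]\geq\frac{T'y}{T'+\bar s}\geq\frac{\bar t\,y}{\bar t+\bar s}\geq\frac{y^2}{2}.
\]
The two expectations sum to~1, so
\[
S^2-Sy-2-y+y^2+y^3/2\leq0.
\]
The left side is increasing in $S$ for $S\geq1.85$, and $y^3/2\geq y^2-y/2$. So it is at least $2y^2-3.35y+1.4225$. This
quadratic has discriminant $11.2225-11.38<0$ and is therefore positive, a contradiction.

\medskip\noindent\emph{Case 3: $r>2/3$.}
Let
\[
d=\bar s-\bar t,\qquad Y=\E\Bigl[\frac{s_iy_i}{s_i+t_j}\Bigr],\qquad Z=\E\Bigl[\frac{t_jz_j}{s_i+t_j}\Bigr].
\]
By~\eqref{eq:W}, the expectations of $s_i^2/(s_i+t_j)$ and $t_j^2/(s_i+t_j)$ are $(1+d)/2$ and $(1-d)/2$. Hence $|d|\leq1$ and
\[
\E[a_{i,j}]=\frac{1+d}{2}-Y+Z,\qquad \E[b_{i,j}]=\frac{1-d}{2}+Y-Z.
\]
In every used state, both $S+t_j$ and $T+s_i$ are at most $2(s_i+t_j)$. The deviations to $A_k$ and to $B_l$, together with
Jensen's inequality and $w_l>y$, give
\[
\E[a_{i,j}]\geq\E\Bigl[\frac{Sx+t_jz_j}{S+t_j}\Bigr]\geq\frac{x}{\lambda}+\frac Z2,\qquad
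\E[b_{i,j}]\geq\E\Bigl[\frac{Tw_l+s_iy_i}{T+s_i}\Bigr]\geq\frac{y}{\lambda'}+\frac Y2,
\]
where $\lambda=1+\bar t/S$ and $\lambda'=1+\bar s/T$. Solving for $x$ and $y$ and adding,
\begin{equation}\label{eq:sum}
S\leq\lambda\,\frac{1+d}{2}+\lambda'\,\frac{1-d}{2}+\Bigl(\frac{\lambda'}{2}-\lambda\Bigr)Y+\Bigl(\frac{\lambda}{2}-\lambda'\Bigr)Z .
\end{equation}
The last two terms are nonpositive. Indeed, $\lambda\leq2\leq2\lambda'$. Moreover, $\bar s/S\leq5/(4\varphi)<6/7$ and
$\bar t\geq S-\bar s$, so
\[
\lambda'\leq1+\frac{3\bar s}{2S}\leq4-\frac{2\bar s}{S}\leq2\lambda .
\]
Let $g=(1-r)/(1+r)\in[0,1/5)$. Then $1+1/r=2/(1-g)$ and $h=(1+g^2)/(1+g)$. We multiply~\eqref{eq:sum} by $S$ and use
$\bar t\leq1-d/2$ and $\bar s\leq1+d/2$, which follow from~\eqref{eq:means}:
\[
S^2\leq S+\frac{(1+d)(2-d)}{4}+\frac{(1-d)(2+d)}{4r}=S+\frac{2-d^2-gd}{2(1-g)}\leq S+\frac{1+g^2/8}{1-g}.
\]
Multiplying by $h^2$ gives
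\[
\OPT^2\leq h\cdot\OPT+\frac{(1+g^2)^2(1+g^2/8)}{1+g-g^2-g^3}.
\]
For $0\leq g\leq1/5$, the numerator is at most $1+3g^2$ and the denominator is at least $1+3g^2$. So $\OPT^2\leq\OPT+1$, which
contradicts $\OPT>\varphi$.\qed
\end{proof}

\subsection{A Tight Example}

Let $0<\delta\leq1/10$, and consider the symmetric egoistic game in Table~\ref{tab:tight}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|cc|cc}
\;candidate\; & \;$u_A(A_i)$\; & \;$u_B(A_i)$\; & \;$u_B(B_j)$\; & \;$u_A(B_j)$\;\\
\hline
1 & $1$ & $0$ & $1$ & $0$\\
2 & $\varphi/2$ & $\varphi/2-\delta$ & $\varphi/2$ & $\varphi/2-\delta$\\
\hline
\end{tabular}
\vspace{6pt}
\caption{A Bradley-Terry game with PoA $\varphi-\delta$. Multiplying all entries by $b/2$ makes it respect the bound $b$.}
\label{tab:tight}
\end{center}
\end{table}

Against $B_1$ and $B_2$ respectively,
\[
a_{2,1}=\frac{\varphi-\delta}{\varphi-\delta+1}\cdot\frac{\varphi}{2}<\frac{\varphi^2}{2(\varphi+1)}=\frac12=a_{1,1},\qquad
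a_{1,2}-a_{2,2}=\frac{1-\varphi/2+\delta}{1+\varphi-\delta}-\frac{\delta}{2}>0.07-0.05>0 .
\]
So candidate~1 is strictly dominant for both parties, and the state $(1,1)$ is the only CE. Its welfare is $1$, while
$SU_{2,2}=\varphi-\delta$. Letting $\delta\to0$ and using Lemma~\ref{lem:poa}, we obtain the following.

\begin{theorem}\label{thm:poa}
Over egoistic Bradley-Terry games with nonnegative utilities, the supremum of the PoA is $\varphi=(1+\sqrt5)/2$. This holds for
correlated equilibria, for mixed Nash equilibria, and for PNE among the games that have one.
\end{theorem}

The equilibrium in Table~\ref{tab:tight} is unique, so selecting the best equilibrium does not improve the bound.

\section{Conclusions and Future Work}
\label{sec:future}

Table~\ref{tab:summary} collects the results. For ratio rules, the existence theorem of~\cite{LLC} has no version with a
bounded short list beyond the rules for which a single candidate already suffices.

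\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{\;Softmax, $\beta\leq\beta^*$\;} & \multicolumn{1}{c}{\;Softmax, $\beta>\beta^*$\;}
& \multicolumn{1}{c}{\;Bradley-Terry\;}\\
\cline{2-4}
Candidates per party, exact equilibrium\; & $1$ & unbounded & unbounded\\
Candidates per party, $\epsilon$-equilibrium\; & $1$ & $\Theta(\log(1/\epsilon))$ & $\Theta(\log(1/\epsilon))$\\
States, $\epsilon$-equilibrium\; & $1$ & $\Theta(\log^2(1/\epsilon))$ & $\Theta(\log^2(1/\epsilon))$\\
\cline{2-4}
Worst PoA\; & $\leq2^{\,\dagger}$ & $\leq2^{\,\dagger}$ & $(1+\sqrt5)/2$\\
\cline{2-4}
\end{tabular}
\vspace{7pt}
\caption{Worst cases over egoistic games with nonnegative utilities. Entries marked $\dagger$ are for PNE and are due
to~\cite{LLCH23}. All other entries hold for both Nash and correlated equilibria, with constants that depend on the rule.}
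\label{tab:summary}
\end{center}
\end{table}

Several questions remain open. We have not determined the leading constant in Corollary~\ref{cor:tight}, or how it behaves as
$\beta$ decreases to $\beta^*$. The proof of Theorem~\ref{thm:upper} uses egoism, and we do not know whether non-egoistic
Bradley-Terry games need more than $O(\log(1/\epsilon))$ candidates. The weights in Lemma~\ref{lem:identity} depend on the
recommended candidate, so our lower bound does not cover coarse correlated equilibria. Finally, Theorem~\ref{thm:lower} rules out
finding an exact equilibrium by enumerating small supports, and it would be interesting to know whether an exact Nash equilibrium of
an egoistic Bradley-Terry game can still be computed in polynomial time.

\end{document}
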